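# A Planar Mechanism of Projective Composition in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding the scores of diffusion models is known to compose them correctly when the concepts occupy independent blocks of pixels, up to a rotation. Occlusion, shadows and nonlinear features break this condition. We prove that, for two-dimensional images, it can be replaced by distance. The background may be any local nonlinear rendering of independent latents, or of a Markov random field with a single phase. A concept may be any local edit or local conditioning. Plain score addition then samples the composition of any fixed number of sufficiently distant concepts, in total variation. If each score difference is first trimmed to its largest entries, one fixed separation gives an approximate projective composition of *arbitrarily many* concepts. Neither sampler knows the features or the locations, and nothing is assumed about the noisy distributions. The proof uses an Imry–Ma argument along the diffusion path to show that the Jacobian of a planar denoiser is localized. The geometry matters: on a sparse random graph, with exactly independent features, score addition fails for a constant fraction of arbitrarily distant pairs.

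## 1 Introduction

Suppose that one diffusion model generates pictures of a large cluttered table. For each location $v_i$, another model generates the same table with one red cube at $v_i$, which hides what is behind it and casts a shadow. We would like a picture with a hundred cubes, although no model has seen two. The usual method (Liu et al., 2022; Du et al., 2023) runs reverse diffusion with the score

$$\nabla\log p_b^t+\sum_{i=1}^k\big(\nabla\log p_i^t-\nabla\log p_b^t\big),\tag{1}$$

where $p_b$ is the background, $p_i$ is the $i$-th concept, and $t$ is the noise level.

Bradley et al. (2025) defined success as *projective composition*: for given feature maps $\Pi_i$, the output $q$ should satisfy $\Pi_i\sharp q=\Pi_i\sharp p_i$ for every $i$. They proved that (1) succeeds if the image splits into independent blocks of pixels and each concept changes one block. They left open whether it succeeds when the independence lives in a nonlinear feature space, or when parts of the scene interact. The cluttered table has both difficulties.

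One might expect distant cubes to compose simply because distant parts of the table are independent. This reasoning is incorrect. The score depends on the *posterior* of the image given a noisy copy, and that posterior can have long-range correlations even when the image has none. At some noise level, the denoiser may hesitate between two readings of the entire scene. Every concept then pushes toward the reading it prefers, so the differences in (1) become collinear, however far apart the concepts are. We prove that composition can fail in this way on sparse graphs.

Our main result is that such a failure cannot occur in the plane. The outside of a box of side $\ell$ carries only $O(\ell)$ nats about its contents. The noise on the $\ell^2$ pixels inside also moves log-likelihoods by order $\ell$, and occasionally by any large multiple of $\ell$. So the outside cannot reliably decide how the inside is read. The paper turns this observation into a length-generalization theorem.

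### 1.1 Contributions and Organization

Section 3 explains why earlier conditions do not cover our example, and Section 4 defines *planar scenes* and *local concepts*. Section 5 contains the main results. Plain score addition samples any fixed number of distant concepts (Theorem 5.2), and trimmed score addition composes a number of concepts proportional to the area of the image (Theorem 5.3). Section 6 gives the locality theorem behind both results, and Section 7 gives the counterexample on sparse graphs. Section 8 discusses implications and limitations. Complete proofs are in the appendices.

## 2 Related Work

**Score composition.** The closest works are Bradley et al. (2025) and Bradley (2025). The latter relates factorized conditional distributions to scores with sparse dependencies. Skreta et al. (2025) correct (1) with weighted particles, and our identity (8) is their Feynman–Kac weight in this setting. Soiffer et al. (2026) show that this weight is trivial under exact factorization, and they study score estimation error. We use exact scores, a single trajectory, and no factorization. Keeping only the largest entries of each concept's guidance is a heuristic of Brack et al. (2023).

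**Local denoisers.** Kamb and Ganguli (2024) propose locality as a source of generalization. Guarantees for local scores have been obtained under log-concavity (Gottwald et al., 2025), or under decay assumptions along the noising path (Hu et al., 2025; Xi, 2026). El Alaoui and Montanari (2021) show that local estimation is optimal on amenable graphs for almost every amount of side information. Lemma A.2 is a Gaussian version of their argument.

**Random fields.** The comparison of boundary effects with noise fluctuations is due to Imry and Ma (1975). It was made rigorous for planar spin systems by Aizenman and Wehr (1990), and quantitative by Dario, Harel and Peled (2024). We apply their idea to a likelihood ratio of paths, in order to control the time-integrated *derivative* of the posterior mean. Ghio et al. (2024) identify first-order transitions as an obstacle to diffusion sampling in mean-field models. Our counterexample uses a sparse parity code of the kind introduced by Sourlas (1989).

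## 3 Prior Conditions for Composition

**Factorized Conditionals.** The sampling theorem of Bradley et al. (2025, Theorem 5.3) requires pixel blocks that are independent under $p_b$. In a cluttered scene, some object can straddle the boundary of any block. Their Theorem 6.1 allows independence in a nonlinear feature space and shows that $\mathcal C[\vec p]\propto p_b\prod_i(p_i/p_b)$ is then projective. However, their sampling guarantee extends only to orthogonal linear feature maps. Their relaxation to approximate independence also concerns $\mathcal C[\vec p]$, rather than the output of the sampler.

**Decay of posterior correlations.** One could instead assume that posterior correlations decay exponentially at every noise level. Even simple scenes are not expected to satisfy this. If the pixels are products of neighboring independent signs, the posterior is the random-bond Ising model on the Nishimori line. Its correlation length is believed to diverge at a critical noise level, which the sampler must cross. We therefore place assumptions only on the clean image.

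## 4 Our Setting: Local Concepts in Planar Scenes

The canvas is the torus $\mathbb T=(\mathbb Z/n\mathbb Z)^2$, and each pixel lies in the unit ball of $\mathbb R^c$. Let $B_r(v)$ be the square of radius $r$ around $v$, and let $B_r=B_r(0)$. Fix a range $R$. All objects defined below are fixed as $n$ grows.

**Definition 4.1 (Planar Scene).** Let $\nu$ be a probability measure on a standard Borel space, and let $H$ and $F$ be bounded measurable functions. Draw latents $Z$ and render an image $X\sim p_b$ by

$$Z\sim \text{const}\cdot\exp\Big(\sum_u H(Z_{B_R(u)})\Big)\,\nu^{\otimes\mathbb T},\qquad X_u=F(Z_{B_R(u)}).$$

Let $\beta(w,\ell)$ be the largest total variation distance between two conditional laws of $Z_{B_w}$, given the latents outside $B_\ell$. We call $p_b$ a *planar scene* if it has a *single phase*, meaning that $\beta(w,\ell)\to0$ as $\ell\to\infty$ for every $w$.

For independent latents ($H=0$), the last condition is automatic. So every bounded convolutional generator with a finite receptive field gives a planar scene. For finite-valued latents, the condition is uniqueness of the Gibbs measure. No rate of decay is required, so the critical Ising model is included. The renderer need not be smooth or invertible.

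**Definition 4.2 (Local Concept).** A *local concept* is a nonnegative kernel $K(x,dx')$ from patches on $B_R$ to patches on $B_R$. Its total mass is bounded, and is not almost surely zero under $p_b$. To place it at $v$, apply $K$ to the patch $X_{B_R(v)}$, keep the other pixels, and normalize the resulting measure.

Fix a finite dictionary of local concepts. A *prompt* $S$ consists of concepts from the dictionary placed at sites $v_1,\dots,v_k$. It is *$D$-separated* if $n\ge D$ and the sites are at sup-norm distance at least $D$ from each other. Write $p_i$ for the scene with only the $i$-th concept, and $p_S$ for the scene with all $k$ kernels applied.

**Examples.**

1. *Objects.* The kernel pastes a random object, with occlusion and shadows that depend on the surrounding patch. If the object never occurs in the background, then $p_S$ is singular with respect to every $p_i$ for $k\ge2$.
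2. *Conditioning.* The kernel keeps the patch and multiplies by a bounded likelihood. Then $p_b$ is the unconditional distribution and $p_S=\mathcal C[\vec p]$ is the Bayes composition.
3. *Nonlinear feature spaces.* Suppose $H=0$ and each latent can be decoded from nearby pixels. Redrawing $Z_v$ from any other law is a local concept, after enlarging $R$. These are Factorized Conditionals in a convolutional feature space, which may be arbitrarily far from orthogonal.

## 5 Composition in Planar Scenes

### 5.1 Defining the Samplers

We use the signal-to-noise ratio $s$ as time (Montanari, 2023). For a Brownian motion $W$, put

$$Y_s=sX+W_s,\qquad m(s,y)=\mathbb E[X\mid Y_s=y].$$

Thus $Y_s/s$ is the image with noise of variance $1/s$. Reverse diffusion with denoiser $b$ solves $dY_s=b(s,Y_s)\,ds+dW'_s$ from $Y_0=0$, for a Brownian motion $W'$, and outputs $Y_T/T$. The final noise level $\sigma=T^{-1/2}$ is positive but arbitrary. We write $p^\sigma=p*\mathcal N(0,\sigma^2I)$. The choice $b=m$ outputs $p_b^\sigma$ exactly.

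Let $m^{(i)}$ be the denoiser of $p_i$, and call $\delta^{(i)}=m^{(i)}-m$ its *score delta*. It equals the corresponding difference in (1), up to a scalar depending only on time.

**Definition 5.1 (Plain and Trimmed Composition).** For a vector $a=(a_u)$ of pixels, let $\theta$ be the $(J+1)$-th largest of the norms $|a_u|$, and put $(\tau_Ja)_u=a_u(1-\theta/|a_u|)_+$. Let $\operatorname{clip}$ project each pixel onto the unit ball. Define

$$b=m+\sum_i\delta^{(i)},\qquad b^J=\operatorname{clip}\Big(m+\sum_i\tau_J\delta^{(i)}\Big).$$

The output laws of these two denoisers are $q_S$ and $q^J_S$.

The first sampler is exactly (1). The second keeps at most $J$ pixels of each delta. They coincide for pixel-space Factorized Conditionals whose concept blocks have at most $J$ pixels. Both use only the outputs of the $k+1$ models.

### 5.2 When do the Samplers Work?

**Theorem 5.2 (Distant Concepts Compose).** Fix a planar scene, a dictionary, $\sigma,\varepsilon>0$ and $k$. There is a $D$ such that, on every canvas, every $D$-separated prompt of $k$ concepts satisfies

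$$\mathrm{TV}(q_S,\;p_S^\sigma)\le\varepsilon .$$

This bound concerns the whole image, but the separation depends on $k$. Our main theorem removes that dependence.

**Theorem 5.3 (Length-Generalization).** Fix a planar scene, a dictionary and $\sigma,\varepsilon>0$. There is a $J$ such that, for every window radius $w$, there is a $D$ with the following property. For **every** $n$, **every** $k$ and **every** $D$-separated prompt of $k$ concepts,

$$\frac1k\sum_{i=1}^k\mathrm{TV}\big(\Pi_i\sharp q_S^J,\;\Pi_i\sharp p_i^\sigma\big)\le\varepsilon,\qquad \Pi_i(x)=x_{B_w(v_i)} .$$

In words, models that have each seen one concept give an approximate projective composition of as many as $\lfloor n/D\rfloor^2$ concepts. The window is chosen after $J$, so it can be much larger than the region that a concept guides. The guarantee therefore covers the way each object blends into its surroundings.

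*Proof (Sketch).* Relative to the background, the plain sampler's path density is the product of the single-concept densities, times a factor involving the overlaps $\int\delta^{(i)}\cdot\delta^{(j)}ds$. Theorem 6.1 below makes these overlaps small, which leads to Theorem 5.2.

For unbounded $k$, the sampler visits images that are exponentially unlikely under every model. Trimming limits its relative entropy to $O(k)$. With that budget, it cannot make a very rare local event occur at a constant fraction of the $k$ sites. Hence the denoisers remain local near most sites, and the path density is close, in entropy per concept, to a product of local densities. This determines the window marginals. See Appendices C and D. ∎

*Remark 5.4.* Some decay of correlations in the clean image is necessary. For the Ising model with $p_i=(1+\alpha X_{v_i})p_b$ and $k=2$, the mean of $X_{v_1}$ under $p_S$ is $\alpha(1+\rho)/(1+\alpha^2\rho)$, where $\rho=\mathbb EX_{v_1}X_{v_2}$. Below the critical temperature, and for $0<\alpha<1$, this stays away from $\alpha$. So even the ideal composition is not projective.

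## 6 Locality of the Score Deltas

**Theorem 6.1 (Planar Denoisers Have Localized Jacobians).** For every planar scene and every $T$,

$$\lim_{r\to\infty}\limsup_{n\to\infty}\;\mathbb E\int_0^T\sum_{u\notin B_r}\Big\|\frac{\partial m_0}{\partial y_u}(s,Y_s)\Big\|_F^2\,ds=0 .$$

For every local concept placed at the origin, $\int_0^T\sum_{u\notin B_r}|\delta_u(s,Y_s)|^2ds$ tends to zero in probability in the same double limit. Here $Y$ is the background process.

This is stronger than saying that a patch denoiser approximates $m$ at almost every noise level. Such an approximation does not control derivatives. In a vanishing set of noise levels, the Jacobian could be so large and widespread that it carries a constant part of a concept's guidance.

*Proof (Sketch).* Suppose that mass $\varphi>0$ escapes to infinity. Measure how much observing a box of side $\ell$ improves the denoising of its complement. This gain is $O(\ell)$. Now dim the signal in the box by $\lambda/(2\ell+1)$. In two dimensions this changes the law of the observations by a density bounded in $L^2$, so the gain cannot become very negative. But the escaping mass forces the gain to drop by about $2\lambda\varphi\ell$. Taking $\lambda$ large gives a contradiction. See Appendix B. ∎

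## 7 Failure Away from the Plane

Independence and distance alone do not imply composition.

**Theorem 7.1 (Distant Concepts Can Fail to Compose).** There are integers $h,C$ and constants $\alpha,\sigma,c_0>0$ such that the following holds for all large $N$. There is a background whose pixels are $N$ independent uniform signs $Z_v$, together with $CN$ products of $h$ of these signs, for which the concepts $p_v=(1+\alpha Z_v)p_b$ satisfy

$$\frac1{N(N-1)}\sum_{u\ne v}\mathrm{TV}\big(q_{\{u,v\}},\;p^\sigma_{\{u,v\}}\big)\ge c_0 .$$

If two signs are joined when they share a pixel, all but $o(N^2)$ pairs are at graph distance more than $\log\log N$.

These concepts are exactly factorized in the features $Z$, and each feature can be read from one pixel. The proof, in Appendix E, finds a moment at which the posterior is split between globally different readings.

## 8 Practical Implications

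**Location conditioning.** Our results give a qualitative reason why composition by location tolerates clutter, occlusion and shadows. These interactions need not be weak. They also give a role to thresholded guidance, which prevents many small tails from accumulating.

**A test for other geometries.** The proofs of Theorems 5.2 and 5.3 use the dimension only through Theorem 6.1. They therefore hold on higher-dimensional grids, such as videos, whenever the score deltas are localized in that sense. This is a property of one concept at a time, measured along background trajectories.

**Limitations.** We assume exact scores and spatially local concepts, so global styles are not covered. The proof gives no explicit bounds on $J$ or $D$, and they may be very large. Theorem 5.3 bounds the average error over concepts. We do not know whether it holds without trimming, or whether Theorem 6.1 can fail in three dimensions.

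## 9 Conclusion

We have identified a mechanism of projective composition that requires neither factorization nor orthogonal features. In the plane, the diffusion noise confines the influence of a local concept. As a result, distant concepts compose, and trimmed score addition generalizes to any number of them.

## A Preliminaries

Let $P$ be the background law of $(Z,Y)$, with expectation $\mathbb E$. By the single-phase condition, the law of $Z$ on each fixed box converges in total variation as $n\to\infty$. The limit defines a stationary law $P_\infty$ on $\mathbb Z^2$ with the same conditional laws.

A *local observable* is a bounded measurable function $f$ of some patch $X_{B_w}$, and $f_v$ is its translate. We write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for the background posterior, which is the law of $Z$ reweighted by $\exp(y\cdot X-s|X|^2/2)$. Unless stated otherwise, $y=Y_s$. Under both the prior and the posterior, latents in boxes more than $2R$ apart are independent given all other latents. We write $\mathcal E$ for the stochastic exponential.

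We use four standard facts.

**(F1) Filtering** (Fujisaki et al., 1972). The process $\widetilde W_s=Y_s-\int_0^sm$ is a Brownian motion in the filtration of $Y$, and $d\langle f\rangle=\sum_u\operatorname{Cov}(f,X_u)\cdot d\widetilde W_u$. Also $\nabla_{y_u}\langle f\rangle=\operatorname{Cov}(f,X_u)$. Consequently

$$\mathbb E\int_0^s\sum_u|\operatorname{Cov}(f,X_u)|^2=\operatorname{Var}\langle f\rangle_s\le\mathbb Ef^2 .$$

**(F2) Information** (Duncan, 1970, applied with and without conditioning). For a finite set $A$ of pixels and a function $\xi$ of $Z$,

$$\tfrac12\int_0^T\mathbb E\big|\mathbb E[X_A\mid Y_{s,A},\xi]-\mathbb E[X_A\mid Y_{s,A}]\big|^2ds=I(\xi;Y_{T,A}).$$

**(F3) Gaussian shifts.** Let $s_0>0$, and let $g=g(Z)$ satisfy $|g|\le\lambda$. Replacing $Y$ by $Y+g$ changes the law of $(Z,(Y_s)_{s_0\le s\le T})$ by a density of $L^2$ norm at most $e^{\lambda^2/(2s_0)}$. The relative entropy is at most $\lambda^2/(2s_0)$. Indeed, given $Z$, only the mean of $Y_{s_0}$ changes.

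**(F4) Entropy inequality.** For any law $\mu$, we have $\mathbb E_\mu\Phi\le\mathrm{KL}(\mu\|P)+\log\mathbb Ee^\Phi$.

**Lemma A.1 (Area Law).** Under $P$ for large $n$, and under $P_\infty$, both $I(Z_{B_\ell^c};Y_{T,B_{\ell+R}})$ and $I(Z_{B_{\ell+R}};Y_{T,B_\ell^c})$ are at most $C\ell$ for $\ell\ge1$. The constant depends only on the scene and $T$.

*Proof.* Two conditional laws of the latents in a box have density ratio at most $e^{O(\ell)}$. So the mutual information between the latents inside and outside is $O(\ell)$. In each expression, all but $O(\ell)$ of the observed pixels are rendered from latents complementary to the first argument. Each remaining pixel adds at most $T/2$, by the capacity bound for the Gaussian channel. ∎

For a local observable and large $\ell$, define the *pinned* and *patch* estimates

$$f^\ell=\mathbb E[f\mid Y_s,Z_{B_\ell^c}],\qquad \hat f^\ell=\mathbb E_\infty[f\mid Y_{s,B_\ell}].$$

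For large $n$, both are functions of $s$ and of $(Z,Y_s)$ on $B_{\ell+2R}$ that do not depend on $n$. Since $\langle f\rangle=\langle f^\ell\rangle$,

$$|\langle f\rangle-\hat f^\ell|\le e^\ell(f):=\langle|f^\ell-\hat f^\ell|\rangle .\tag{2}$$

**Lemma A.2 (Regular Times).** Almost every $s>0$ is *regular*, meaning that $\mathbb E_\infty|f^\ell-\hat f^\ell|^2\to0$ as $\ell\to\infty$ for every local observable $f$.

*Proof.* Let $G(\ell,s)$ be this quantity for $f=X_0$. The fields $\sigma(Y_{s,B_\ell})$ increase with $\ell$, and the fields $\sigma(Y_s,Z_{B_\ell^c})$ decrease. Each field of the first kind lies in each field of the second kind, so $G$ is nonincreasing in $\ell$.

Apply (F2) with $A=B_{\ell+R}$ and $\xi=Z_{B_\ell^c}$. For $u\in A$ we have $A\subset B_{2\ell+2R}(u)$. Nesting, stationarity and Lemma A.1 give

$$|A|\int_0^TG(2\ell+2R,s)\,ds\le2C\ell .$$

Hence $G(\ell,s)\to0$ for almost every $s$. Fix such an $s$. By nesting, the claim holds for each pixel $X_u$.

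Next take $f=e^{\theta\cdot X}$, with $\theta$ finitely supported. Differentiating along an exponential tilt gives

$$\log f^\ell-\log\hat f^\ell=\int_0^1\theta\cdot(X^\ell-\hat X^\ell)(Y_s+t\theta)\,dt .$$

This tends to zero in $L^1$ by (F3) and Cauchy–Schwarz. Since $f$ is bounded, the claim holds for $f$. By Stone–Weierstrass, these exponentials span a dense subspace of the $L^2$ functions of any fixed patch. Both estimates are $L^2$ contractions, so the claim extends to all $f$. ∎

**Lemma A.3 (Decoupling).** Let $v_1,\dots,v_k$ be $D$-separated. Let $\Phi_i$ be a function of $(Z,Y)$ on $B_w(v_i)$, with $\mathbb E[e^{\Phi_i}\mid Z]\le M$. If $D$ is large in terms of $w$ and $R$, then every law $\mu$ satisfies

$$\sum_i\mathbb E_\mu\Phi_i\le\mathrm{KL}(\mu\|P)+\sum_i\log\big(\mathbb Ee^{\Phi_i}+M\beta_D\big),\qquad\beta_D:=\beta(w+R,\lfloor D/3\rfloor).$$

The divergence may be taken on any $\sigma$-field on which the $\Phi_i$ are measurable.

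*Proof.* Given $Z$, the $\Phi_i$ are independent, and $\mathbb E[e^{\Phi_i}\mid Z]$ depends only on $Z_{B_{w+R}(v_i)}$. Condition on the latents outside the boxes $B_{\lfloor D/3\rfloor}(v_i)$. These conditional expectations become independent, with means at most $\mathbb Ee^{\Phi_i}+M\beta_D$. Now apply (F4). ∎

**Concepts as local observables.** For a concept at the origin, write $x'$ for the edited image and put

$$\kappa=\int K(X_{B_R},dx')\exp\Big(y\cdot(x'-X)-\tfrac s2(|x'|^2-|X|^2)\Big).$$

Define $\kappa_u$ by inserting the factor $x'_u$. By Bayes' rule, the concept's denoiser at $u$ is $\langle\kappa_u\rangle/\langle\kappa\rangle$. In particular,

$$\delta_u=\operatorname{Cov}(\kappa,X_u)/\langle\kappa\rangle\qquad(u\notin B_R).\tag{3}$$

Let $c_K$ be the expected total mass of $K$. The concept's path law has density

$$L=\langle\kappa\rangle_T/c_K=\mathcal E\Big(\int_0^T\delta\cdot d\widetilde W\Big)$$

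relative to the background. We need three further observations.

* Expanding the exponential gives $\kappa=\sum_\alpha(s,y_{B_R})^\alpha f_\alpha$. The $f_\alpha$ are local observables, and $\sum_\alpha M^{|\alpha|}\|f_\alpha\|_\infty<\infty$ for every $M$. The same holds for $\kappa_u$.
* For $M\ge T$, let $\Omega_M$ be the event $\sup_{s\le T}|Y_{s,B_{3R}}|\le M$. On it, $\langle\kappa\rangle\ge c(M)>0$. Indeed, the mass of $K$ is a function of $Z_{B_{2R}}$, whose conditional posterior density is bounded below. Likewise $c_K$ is bounded below, so $L$ has all moments bounded uniformly in $n$.
* As $M\to\infty$, the probability of $\Omega_M$ tends to one, uniformly over processes whose drift has norm at most one in each pixel.

## B Proof of Theorem 6.1

**Step 1: High noise contributes little.** For every local observable, we claim that

$$\lim_{s\to0}\limsup_n\operatorname{Var}\langle f\rangle_s=0.\tag{4}$$

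Assume $|f|\le1$, and take $\lfloor n/D\rfloor^2$ sites that are $D$-separated. Apply Lemma A.3 to the posterior given $Y_s=y$, with $\Phi_i=\pm\lambda(f_{v_i}-\mathbb Ef)$ and the sign of $\langle f_{v_i}\rangle-\mathbb Ef$. Average over $y$. Hoeffding's lemma and $I(Z;Y_s)\le sn^2/2$ give

$$\mathbb E|\langle f\rangle_s-\mathbb Ef|\le 2sD^2/\lambda+\lambda/2+e^{2\lambda}\beta_D/\lambda .$$

Choose $\lambda$ small, then $D$ large, then $s$ small. This proves (4). By (F1), it now suffices to control integrals over $[s_0,T]$, where $s_0>0$ and $T$ are regular.

**Step 2: Escaping mass would be self-averaging.** Let $f$ be one channel of $X_0$, and put

$$\gamma_n(u)=\mathbb E\int_{s_0}^T|\operatorname{Cov}(f,X_u)|^2ds,\qquad\sum_u\gamma_n(u)\le1 .$$

Suppose that the first assertion of the theorem fails. For some channel and some $s_0$, we can pass to a subsequence of $n$ along which $\gamma_n(u)\to\gamma(u)$ for each $u\in\mathbb Z^2$, and

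$$\sum_u\gamma_n(u)\to\sum_u\gamma(u)+\varphi,\qquad\varphi>0 .$$

For $U\subset\mathbb T$ and $\Lambda=B_\ell$, define

$$N_v^U=\sum_{u\notin U}\int_{s_0}^T\operatorname{Cov}(f_v,X_u)\cdot(dY_u-m_u\,ds),\qquad\Psi=\frac1{|\Lambda|}\sum_{v\in\Lambda}f_vN_v^\Lambda .$$

The factor $f_v$ in $\Psi$ is evaluated on the true image. We claim that, along the subsequence,

$$\lim_{\ell\to\infty}\limsup_n\|\Psi-\varphi\|_{L^2}=0.\tag{5}$$

Define $\Psi_r$ by using $N_v^{B_r(v)}$ in place of $N_v^\Lambda$, and let $t_r=\sum_{u\notin B_r}\gamma(u)$. All but a fraction $O(r/\ell)$ of the sites satisfy $B_r(v)\subset\Lambda$. The Itô isometry therefore gives

$$\limsup_n\|\Psi-\Psi_r\|_{L^2}\le\sqrt{t_r}+O(r/\ell).$$

In $\mathbb E\Psi_r$ we may replace $f_v$ by $\langle f_v\rangle_T$. Then (F1) gives $\mathbb E\Psi_r=\sum_{u\notin B_r}\gamma_n(u)\to\varphi+t_r$.

It remains to bound the variance of $\Psi_r$. By (F1),

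$$N_v^{B_r(v)}=\langle f_v\rangle_T-\langle f_v\rangle_{s_0}-\sum_{u\in B_r(v)}\int_{s_0}^T\operatorname{Cov}(f_v,X_u)\cdot\big(dW_u+(X_u-m_u)ds\big).$$

This involves the posterior means of finitely many local observables. Replace each by its patch estimate of radius $j$ around $v$. By (2), Lemma A.2 and the Itô isometry, the $L^2$ error vanishes as $n\to\infty$ and then $j\to\infty$.

After this replacement, each summand of $\Psi_r$ depends on $(Z,W)$ in a fixed box around $v$, and has bounded second moment given $Z$. By the single-phase condition, the covariance of two summands tends to zero with their distance, uniformly in $n$. Hence $\lim_\ell\limsup_n\operatorname{Var}\Psi_r=0$. Letting $r\to\infty$ proves (5).

**Step 3: Dimming the box.** Let $O=\mathbb T\setminus\Lambda$ and $\bar m=\mathbb E[X_O\mid Y_{s,O}]$. Define

$$\mathcal L=\int_{s_0}^T(m_O-\bar m)\cdot dY_O-\frac12\int_{s_0}^T\big(|m_O|^2-|\bar m|^2\big)ds .$$

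Then $e^{-\mathcal L}=\mathcal E\big(-\int_{s_0}^T(m_O-\bar m)\cdot d\widetilde W_O\big)$ has mean one. With $\xi=Z_{B_{\ell+R}}$, the vector $m_O$ is the conditional expectation of $\mathbb E[X_O\mid Y_{s,O},\xi]$ given $Y_s$. Jensen's inequality, (F2) and Lemma A.1 give

$$\mathbb E\mathcal L=\tfrac12\mathbb E\int_{s_0}^T|m_O-\bar m|^2ds\le C\ell.\tag{6}$$

Let $g$ equal $f_v$ in the chosen channel at each $v\in\Lambda$, and zero elsewhere. Write $\mathcal L(h)$ and $\Psi(h)$ for the same functionals evaluated at $(Z,Y-hg)$. This shift changes neither $Y_O$ nor $\bar m$. Since $dY_O=X_O\,ds+dW_O$,

$$\mathbb E\mathcal L(h)=\tfrac12\mathbb E\int_{s_0}^T\big(|X_O-\bar m|^2-|X_O-m_O(s,Y_s-hg)|^2\big)ds .$$

The integrand and its derivative are bounded for fixed $n$. Differentiating with (F1) gives

$$\frac d{dh}\mathbb E\mathcal L(h)=-|\Lambda|\,\mathbb E\Psi(h).\tag{7}$$

Fix $\lambda>0$, and put $h_*=\lambda/(2\ell+1)$. For $0\le h\le h_*$ we have $|hg|\le\lambda$. By (F3) and Cauchy–Schwarz,

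$$\mathbb E\Psi(h)\ge\varphi-e^{\lambda^2/(2s_0)}\|\Psi-\varphi\|_{L^2}.$$

By (F3), (F4) and $\mathbb Ee^{-\mathcal L}=1$, we also have $\mathbb E\mathcal L(h_*)\ge-\lambda^2/(2s_0)$. Integrating (7) and using (6),

$$-\frac{\lambda^2}{2s_0}\le C\ell-\lambda(2\ell+1)\Big(\varphi-e^{\lambda^2/(2s_0)}\|\Psi-\varphi\|_{L^2}\Big).$$

Divide by $\ell$, let $n\to\infty$, and then let $\ell\to\infty$. By (5), we obtain $2\lambda\varphi\le C$. Since $\lambda$ is arbitrary, this contradicts $\varphi>0$ and proves the first assertion.

**Step 4: From pixels to concepts.** For a local observable, define

$$\mathcal T(f)=\lim_{r\to\infty}\limsup_n\mathbb E\Big(\int_{s_0}^T\sum_{u\notin B_r}|\operatorname{Cov}(f,X_u)|^2ds\Big)^{1/2}.$$

This is a seminorm, bounded by $\|f\|_{L^2(P_\infty)}$, and it vanishes on linear observables. For finitely supported $\theta$,

$$\operatorname{Cov}_y(e^{\theta\cdot X},X_u)=\langle e^{\theta\cdot X}\rangle_y\big(m_u(y+\theta)-m_u(y)\big)=\langle e^{\theta\cdot X}\rangle_y\int_0^1\operatorname{Cov}_{y+t\theta}(\theta\cdot X,X_u)\,dt .$$

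Minkowski's inequality, (F3) and the first assertion show that $\mathcal T(e^{\theta\cdot X})=0$. By density, $\mathcal T$ vanishes identically. By (4), the same holds with $s_0=0$.

On $\Omega_M$, formula (3) bounds the tail norm of $\delta$ by $c(M)^{-1}\sum_\alpha M^{|\alpha|}\Theta_\alpha$, where $\Theta_\alpha$ is the tail norm of $\operatorname{Cov}(f_\alpha,X)$. Each $\mathbb E\Theta_\alpha$ is at most $\|f_\alpha\|_\infty$ and tends to zero. Apply dominated convergence, and then let $M\to\infty$. ∎

Since $|\delta_u|\le2$, the theorem also shows that $\int_0^T|\delta|^2ds$ is bounded in probability as $n\to\infty$.

## C Proof of Theorem 5.2

We compare the laws of whole paths, so we may increase $T$ to a regular time. All limits are as $D\to\infty$, uniformly over prompts of $k$ concepts. Let $\kappa^{(i)}$ and $L_i$ belong to the $i$-th concept. By Girsanov's theorem, the plain sampler has density

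$$\mathcal E\Big(\sum_i\int_0^T\delta^{(i)}\cdot d\widetilde W\Big)=\prod_iL_i\cdot\exp\Big(-\sum_{i<j}\int_0^T\delta^{(i)}\cdot\delta^{(j)}ds\Big).\tag{8}$$

If $D>2r$, every pixel lies outside $B_r(v_i)$ or outside $B_r(v_j)$. By Cauchy–Schwarz and Theorem 6.1, each overlap in (8) tends to zero in $P$-probability.

The target has path density $L_S=\langle\prod_i\kappa^{(i)}\rangle_T/c_S$, where $c_S$ is the expected product of the kernel masses. By the single-phase condition, $c_S-\prod_ic_{K_i}\to0$.

Let $f_i$ be local observables centered at the sites $v_i$. Conditional independence gives $\langle\prod f_i\rangle=\langle\prod f_i^\ell\rangle$ for large $D$. Comparing with $\prod\hat f_i^\ell$ and using (2),

$$\mathbb E\Big|\Big\langle\prod_if_i\Big\rangle_T-\prod_i\langle f_i\rangle_T\Big|\le C_f\sum_i\mathbb E|f_i^\ell-\hat f_i^\ell| .$$

By Lemma A.2, the left side tends to zero. The power series on the events $\Omega_M$ extend this to the $\kappa^{(i)}$, in probability. Thus $L_S-\prod_iL_i\to0$ in probability.

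The total variation distance is the expected positive part of $L_S$ minus (8). This variable tends to zero in probability and is dominated by $L_S$, which is bounded in $L^2$. So its expectation tends to zero. ∎

## D Proof of Theorem 5.3

Assume $\varepsilon\le1$.

**Step 1: Choosing $J$.** Consider one concept at the origin. If $J\ge2|B_r|$, then at least $|B_r|$ pixels outside $B_r$ have $|\delta_u|$ at least the threshold $\theta$. Therefore

$$|\delta-\tau_J\delta|^2=\sum_u\min(|\delta_u|,\theta)^2\le2\sum_{u\notin B_r}|\delta_u|^2 .$$

Put $G=\mathcal E(\int_0^T\tau_J\delta\cdot d\widetilde W)$. By Theorem 6.1, $\log G-\log L\to0$ in probability as $n\to\infty$ and then $J\to\infty$. Both densities have mean one and $L$ is bounded in $L^2$, so $\mathbb E|G-L|=2\mathbb E(L-G)_+\to0$. Fix $J$ so that every concept in the dictionary satisfies

$$\limsup_n\mathbb E|G-L|\le\varepsilon^2/4.\tag{9}$$

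Let $Q$ be the path law of the trimmed sampler, and let $a=b^J-m$. At most $Jk$ pixels of $a$ are nonzero, and each has norm at most 2. Hence

$$\mathrm{KL}(Q\|P)=\tfrac12\mathbb E_Q\int_0^T|a|^2ds\le2JTk.\tag{10}$$

**Step 2: The denoisers stay local under $Q$.** From now on, $o(1)$ refers to letting $D\to\infty$, then $\ell\to\infty$, then $r\to\infty$. It is uniform in $n$, $k$ and the prompt.

On $B_r(v_i)$, define $\hat m_i$ and $\hat\delta^{(i)}$ from the formulas $m_u=\langle X_u\rangle$ and $\delta^{(i)}_u=\langle\kappa^{(i)}_u\rangle/\langle\kappa^{(i)}\rangle-\langle X_u\rangle$, replacing each posterior mean by its patch estimate of radius $\ell$ around $v_i$. Set $\hat\delta^{(i)}=0$ elsewhere. Put

$$\Delta_i=\max_{u\in\mathbb T}|\delta^{(i)}_u-\hat\delta^{(i)}_u|+\max_{u\in B_r(v_i)}|m_u-\hat m_{i,u}| .$$

We claim that

$$\frac1k\sum_i\mathbb E_Q\int_0^T\Delta_i\,ds=o(1).\tag{11}$$

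Fix a local observable $f$ and a time $s$. Define $\mu$ by drawing $Y_s$ from $Q$, and then $Z$ from the background posterior. By (10), $\mathrm{KL}(\mu\|P)\le2JTk$. Apply Lemma A.3 to the translates of $\lambda|f^\ell-\hat f^\ell|$. Writing $e_i^\ell(f)$ for the error in (2) at $v_i$, we get

$$\frac1k\sum_i\mathbb E_Q\,e_i^\ell(f)\le\frac1\lambda\Big(2JT+\log\big(\mathbb Ee^{\lambda|f^\ell-\hat f^\ell|}+e^{2\lambda\|f\|_\infty}\beta_D\big)\Big).$$

Integrate over $s$. Let $D\to\infty$, then $\ell\to\infty$ using Lemma A.2, and finally $\lambda\to\infty$. This shows that

$$\lim_{\ell\to\infty}\limsup_{D\to\infty}\sup_{n,S}\frac1k\sum_i\mathbb E_Q\int_0^Te_i^\ell(f)\,ds=0.\tag{12}$$

Now translate $v_i$ to the origin. For $u\in B_r$, the bound $|\hat\kappa_u^\ell|\le\hat\kappa^\ell$ gives

$$\Big|\frac{\langle\kappa_u\rangle}{\langle\kappa\rangle}-\frac{\hat\kappa_u^\ell}{\hat\kappa^\ell}\Big|\le\frac{e^\ell(\kappa_u)+e^\ell(\kappa)}{\langle\kappa\rangle},\qquad|m_u-\hat m_{i,u}|\le e^\ell(X_u).$$

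For $u\notin B_r$, the pixel $X_u$ is a function of the latents outside $B_{r-R}$. So (3) gives, simultaneously for all such $u$,

$$|\delta_u|=\frac{|\operatorname{Cov}(\kappa^{r-R}-\hat\kappa^{r-R},X_u)|}{\langle\kappa\rangle}\le\frac{2e^{r-R}(\kappa)}{\langle\kappa\rangle}.$$

On $\Omega_M$, use $\langle\kappa\rangle\ge c(M)$, expand the power series, and apply (12) term by term. Off $\Omega_M$, use $\Delta_i\le6$. Letting $M\to\infty$ proves (11). The same proof applies with $P$ in place of $Q$ and $k=1$.

**Step 3: A product of local densities.** Put $\hat a^{(i)}=\tau_J\hat\delta^{(i)}$ and $\hat a=\sum_i\hat a^{(i)}$. The summands have disjoint supports when $D>2r$. Define

$$\hat G_i=\exp\Big(\int_0^T\hat a^{(i)}\cdot(dY-\hat m_i\,ds)-\frac12\int_0^T|\hat a^{(i)}|^2ds\Big).$$

This depends only on $Y$ in $B_\ell(v_i)$. Substituting $dY=X\,ds+dW$ shows that $\mathbb E[\hat G_i\mid Z]\le e^{4JT}$.

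Write $\|\cdot\|_1$ for the sum of pixel norms. The map $\tau_J$ is 2-Lipschitz in the maximum pixel norm, and its output has at most $J$ nonzero pixels. Thus

$$\|\tau_J\delta^{(i)}-\hat a^{(i)}\|_1\le4J\Delta_i .$$

Let $\tilde m$ equal $\hat m_i$ on the support of $\hat a^{(i)}$, and $m$ elsewhere. Then $\|m-\tilde m\|_1\le J\sum_i\Delta_i$. Each pixel of $\tilde m+\hat a$ is a convex combination of estimates lying in the unit ball, so clipping fixes it. Since clipping is a contraction in each pixel,

$$\|a-\hat a\|_1\le\|b^J-\tilde m-\hat a\|_1+\|\tilde m-m\|_1\le6J\sum_i\Delta_i .$$

Under $Q$, the drift of $Y$ is $m+a$. By (10) and (11),

$$\begin{aligned}\mathrm{KL}(Q\|P)-\sum_i\mathbb E_Q\log\hat G_i&=\mathbb E_Q\int_0^T\Big(\tfrac12|a-\hat a|^2-\hat a\cdot(m-\tilde m)\Big)ds\\&\le14J\sum_i\mathbb E_Q\int_0^T\Delta_i\,ds=k\cdot o(1).\end{aligned}\tag{13}$$

Let $G_i$ be the density of Step 1 for the $i$-th concept. The version of (11) under $P$ gives $\log\hat G_i-\log G_i\to0$ in probability. Both $\hat G_i$ and $G_i$ have second moments bounded in terms of $J$ and $T$. So (9) implies

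$$\mathbb E|\hat G_i-L_i|\le\varepsilon^2/4+o(1).\tag{14}$$

**Step 4: The marginals.** Let $E_i$ be an event determined by $Y_T$ on $B_w(v_i)$, and let $\pi_i=\mathbb E[L_i\mathbf 1_{E_i}]$ be its probability under the $i$-th concept. Choose $E_i$ so that $Q(E_i)-\pi_i$ is the $i$-th total variation distance in the theorem. By Hoeffding's lemma and (14),

$$\mathbb E\big[\hat G_ie^{\varepsilon\mathbf 1_{E_i}}\big]\le e^{\varepsilon\pi_i+\varepsilon^2/8}+e\varepsilon^2/4+o(1).$$

Apply Lemma A.3 with $\mu=Q$ and $\Phi_i=\log\hat G_i+\varepsilon\mathbf 1_{E_i}$. By (13), the entropy term cancels up to $k\cdot o(1)$. Using $\log(x+y)\le\log x+y$ for $x\ge1$ and $y\ge0$, we obtain

$$\frac1k\sum_i\big(Q(E_i)-\pi_i\big)\le\Big(\frac18+\frac e4\Big)\varepsilon+o(1).$$

Since $1/8+e/4<1$, we can choose $r$, then $\ell$, then $D$ to make this at most $\varepsilon$. ∎

## E Proof of Theorem 7.1

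**The construction.** Let $\rho(z,z')=z\cdot z'/N$. Choose an odd $h$ with $(1-2^{-8})^h\le2^{-10}$. Choose the $h$ indices of each product independently and uniformly, and let $d=(C+1)N$ be the number of pixels. For large constant $C$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,

$$\big|X(z)\cdot X(z')/d-\rho(z,z')^h\big|\le2^{-10}\quad\text{for all }z,z'.$$

A given pair of signs is joined by a path of length $j$ with probability at most $(Ch^2)^j/N$. So we can fix indices satisfying both this bound and the distance assertion. In particular,

$$\rho(z,z')\le1-2^{-8}\quad\Longrightarrow\quad X(z)\cdot X(z')\le2^{-9}d.\tag{15}$$

Set $T=8N/d=8/(C+1)$. Let $M_s$ and $\Sigma_s$ be the posterior mean and covariance of $Z$. Let $\Gamma_s$ be the matrix quadratic variation of the martingale $M$, and let $\mathcal F_s$ be the filtration of $Y$.

**The posterior avoids intermediate overlaps.** The posterior weight of $z$ is proportional to

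$$2^{-N}e^{sX\cdot X(z)}\,e^{W_s\cdot X(z)-sd/2}.$$

Consider the set of $z$ with $\rho(Z,z)\in[1/4,1/2]$. On this set the first exponential is at most $e^{N/64}$, by (15). The sum of the other factors over the set is a nonnegative martingale starting from at most $e^{-N/32}$. The reciprocal of the total weight is a positive martingale starting from one. Apply the maximal inequality to both. With probability at least $1-2/N$, the set has posterior mass at most $N^2e^{-N/64}$ at all times $s\le T$.

**The signs are mostly recovered at time $T$.** If $\rho(Z,z)\le1-2^{-8}$, then $|X-X(z)|^2\ge d$. The posterior probability of $z$ is at most the square root of its likelihood ratio against $Z$. Given $Z$, this square root has mean $e^{-T|X-X(z)|^2/8}\le e^{-N}$. Summing over $z$ shows that $M_T\cdot Z/N\ge1-2^{-8}-o(1)$ with probability $1-o(1)$. Hence $\mathbb E\operatorname{tr}\Sigma_T\le(2^{-8}+o(1))N$.

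**The posterior splits.** Let $\tau$ be the first time at which $|M_s|^2/N=3/8$, or $T$ if there is none. The level is reached with probability $1-o(1)$. The overlap $\rho$ of two independent posterior samples at time $\tau$ then has conditional mean $3/8$. This pair has the same law as $Z$ together with one posterior sample, so $\rho$ avoids $[1/4,1/2]$ with probability $1-o(1)$. Thus $\mathbb E\operatorname{Var}(\rho\mid\mathcal F_\tau)\ge2^{-6}-o(1)$. On the other hand,

$$N^2\operatorname{Var}(\rho\mid\mathcal F_\tau)=\|\Sigma_\tau\|_F^2+2M_\tau^\top\Sigma_\tau M_\tau\le2N\|\Sigma_\tau\|_F .$$

We have $\Sigma_\tau=\mathbb E[\Gamma_T-\Gamma_\tau+\Sigma_T\mid\mathcal F_\tau]$ and $0\preceq\Gamma_T-\Gamma_\tau\preceq\Gamma_T$. Therefore $\mathbb E\|\Gamma_T\|_F\ge(2^{-8}-o(1))N$. Since $\mathbb E[M_TM_T^\top\mid\mathcal F_s]\succeq\mathbb E[\Gamma_T-\Gamma_s\mid\mathcal F_s]$,

$$\mathbb E\,M_T^\top\Gamma_TM_T\ge\mathbb E\int_0^T\operatorname{tr}\big((\Gamma_T-\Gamma_s)\,d\Gamma_s\big)=\tfrac12\mathbb E\|\Gamma_T\|_F^2\ge(2^{-17}-o(1))N^2.\tag{16}$$

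**The output is wrong.** Concept $v$ has density process $L_v=1+\alpha M^v$ and delta $\alpha\nabla M^v/L_v$. The target for $\{u,v\}$ has density $L_uL_v+\alpha^2\Sigma_T^{uv}$. By (8), the sampler has path density

$$L_uL_v\exp\Big(-\alpha^2\int_0^T\frac{d\Gamma^{uv}}{L_uL_v}\Big)=L_uL_v-\alpha^2\Gamma_T^{uv}+O(\alpha^3).$$

The error is in $L^1$ and is uniform in $N$ for small $\alpha$. To see this, note that $|d\Gamma^{uv}|\le d\Gamma^{uu}+d\Gamma^{vv}$. Also $\mathbb E[\Gamma_T^{vv}-\Gamma_s^{vv}\mid\mathcal F_s]\le1$, which gives $\mathbb E(\Gamma_T^{vv})^j\le j!$ by iterated conditioning.

Test the two laws against $M_T^uM_T^v$, a function of the output bounded by one:

$$2\,\mathrm{TV}\big(q_{\{u,v\}},p^\sigma_{\{u,v\}}\big)\ge\alpha^2\,\mathbb E\big[M_T^uM_T^v(\Sigma_T^{uv}+\Gamma_T^{uv})\big]-O(\alpha^3).$$

Average over $u\ne v$. The omitted diagonal terms sum to $O(N)$, and $\Sigma_T\succeq0$. By (16), the average of the right side is at least $\alpha^2(2^{-17}-o(1))-O(\alpha^3)$. A sufficiently small constant $\alpha$ completes the proof. ∎
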